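\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\newcommand{\1}[1]{{\mathbf{1}\mkern -1.5mu}{\{#1\}}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\IP}{{\mathbb P}}
\newcommand{\IE}{{\mathbb E}}

\title{On the speed of escape of $M/G/\infty$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an initially empty $M/G/\infty$ queue with an arbitrary service time distribution, we give an integral test that decides whether the number of customers falls below a curve~$f$ at arbitrarily large times. We require only that~$f$, and the mean number of customers minus~$f$, be nondecreasing. The integrand solves a lattice Fisher--KPP equation. For constant~$f$ the test reduces to Popov's classification of the states, but for growing~$f$ the expected time spent below the curve can give the wrong answer. We deduce the lower limit of the ratio of the queue length to its mean for every service time of infinite expectation, and explicit lower envelopes for three families of tails. The proof also gives a multiple covering version of Shepp's estimate for Poisson intervals of finite mean length, with absolute constants.
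\\[.3cm]\textbf{Keywords:} transience, integral test, heavy tails, random covering, branching random walk
\\[.3cm]\textbf{AMS 2020 subject classifications:} 60K25, 60F15, 60G55, 60J80
\end{abstract}

We study the $M/G/\infty$ queue. Arrival times form a Poisson process of rate~$\lambda$, and the customer who arrives at time~$x$ is present during $[x,x+S_x)$, where the~$S_x$ are independent copies of a finite nonnegative random variable~$S$. The system starts empty, and~$Y_t$ is the number of customers present at time~$t$. Thus~$Y_t$ has Poisson distribution with mean
\[
 m(t)=\lambda\IE(S\wedge t).
\]
The function~$m$ is concave, with $m'(t)=\lambda\IP[S>t]$.

Popov~\cite{Pop24} proved that $Y_t\leq k$ at arbitrarily large times if and only if $\int_0^\infty\IP[Y_t\leq k]\,dt=\infty$. He also raised the question of how fast~$Y_t$ tends to infinity in the transient case, and gave a sufficient condition for~$Y_t$ to stay eventually above a fixed fraction of~$m(t)$. Here we determine the lower envelope of~$Y$ with no assumption on~$S$. Put $u_k\equiv0$ for $k<0$, and define $u_0,u_1,\ldots$ successively by
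\begin{equation}
\label{kpp}
 u_k'(t)=m'(t)\big(u_{k-1}(t)-u_k(t)\big)-u_k(t)^2,
 \qquad u_k(0)=\lambda .
\end{equation}
Call $f:[t_0,\infty)\to[0,\infty)$ \emph{admissible} if both~$f$ and $m-f$ are nondecreasing. Constants are admissible, and so are the functions~$qm$ with $q\in(0,1)$.

\begin{theorem}
\label{t_test}
Let~$f$ be admissible, and define
\[
 I(a)=\int_a^\infty u_{\lfloor f(t)\rfloor}(t)\,dt .
\]
Then
\begin{equation}
\label{test}
 \IP\big[Y_t\leq f(t)\text{ for arbitrarily large }t\big]
 =\begin{cases}0&\text{if }I(t_0)<\infty,\\ 1&\text{if }I(t_0)=\infty.\end{cases}
\end{equation}
More precisely, there is an absolute constant~$C$ such that, for $a\geq\max(\lambda^{-1},2t_0)$,
\begin{equation}
\label{quant}
 1-\frac{C}{C+I(a)}\leq\IP\big[Y_t\leq f(t)\text{ for some }t\geq a\big]\leq C I(a/2).
\end{equation}
The lower bound holds for every measurable~$f$.
\end{theorem}

Some comments on the statement and on earlier work are in order. Without its quadratic term, \eqref{kpp} has the solution $\lambda\IP[Y_t\leq k]$, which leads to the first moment integral used in~\cite{Pop24}. The quadratic term accounts for the clustering of low values of~$Y$. Indeed, \eqref{kpp} is a Fisher--KPP equation: as in~\cite{McK75}, $(t+\lambda^{-1})u_k(t)$ is the distribution function of the minimum of a branching random walk in which time~$s$ runs from~$t$ down to~$0$, and particles split at rate $(s+\lambda^{-1})^{-1}$ and jump by~$+1$ at rate~$m'(s)$. A particle stands for a time window of length~$s$, and its position counts the customers present throughout that window.

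The times when the system is empty form a random cutout set in the sense of Mandelbrot~\cite{Man72}. These sets are well understood~\cite{She72,FFS85,FouYua23}, because they are regenerative; there is no such regeneration at positive levels. For multiple coverings, Janson~\cite{Jan86} obtained limit laws at fixed multiplicity, and Barral and Fan~\cite{BarFan05} studied the first order growth of covering numbers on the circle. For functional limit theorems for the queue with infinite mean service time, see~\cite{IJB18}. Lower bounds on~$Y$ carry over to the leftmost particle of the exclusion systems of~\cite{MPW26}, by Lemma~2.3 there. Two ideas in our proof come from elsewhere: comparing hitting probabilities with those of a tree by way of capacities~\cite{Lyo92,PemPer95}, and bounding the solution of a semilinear equation by a capacity, using a power of a test function and a Gagliardo--Nirenberg inequality~\cite{BarPie84}.

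\medskip

In all proofs we rescale time so that $\lambda=1$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise. Let $N(s,t)$ be the number of points in $(s,t]$ of a Poisson process of intensity~$m'$. For sequences $g=(g_k)$ vanishing at negative indices, put
\[
 (P_{s,t}g)_k=\IE g_{k-N(s,t)},\qquad (\Phi_hg)_k=\frac{g_k}{1+hg_k}.
\]

\begin{lemma}
\label{l_basic}
For $0\leq s\leq t$ the following hold.
\begin{itemize}
\item[(i)] The sequence $(u_k(t))_{k\geq0}$ is positive, nondecreasing, log-concave, and bounded by $1/(1+t)$.
\item[(ii)] $\frac{1+s}{1+t}P_{s,t}u(s)\leq P_{s,t}\Phi_{t-s}u(s)\leq u(t)\leq P_{s,t}u(s)\leq u(s)$.
\item[(iii)] The ratio $u_k(t)/(P_{s,t}u(s))_k$ is nonincreasing in $k\geq0$.
\item[(iv)] If~$\tilde u$ solves~\eqref{kpp} with another bounded coefficient $\tilde m'\geq0$, then $e^{-\varepsilon(t)}u(t)\leq\tilde u(t)\leq e^{\varepsilon(t)}u(t)$, where $\varepsilon(t)=\int_0^t|\tilde m'-m'|$.
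\end{itemize}
\end{lemma}

\begin{proof}
The maps~$P$ and~$\Phi$ are the flows of the linear and quadratic parts of~\eqref{kpp}. The equations for $u_0,\ldots,u_k$ form a closed finite system, so~$u(t)$ is obtained from~$u(s)$ by alternating the two flows along a partition of $[s,t]$ and letting the mesh tend to zero.

Both flows preserve the class of nondecreasing log-concave sequences; for~$\Phi_h$, note that $y-\ln(1+he^y)$ is increasing and concave in~$y$. Both preserve order, $\Phi_h\Phi_{h'}=\Phi_{h+h'}$, and $P\Phi g\leq\Phi Pg\leq Pg$ by Jensen's inequality. This gives~(i) and~(ii). For~(iii), observe that~$\Phi$ multiplies a nondecreasing sequence by a nonincreasing one, and that convolving two sequences with the same log-concave sequence preserves the monotonicity of their ratio. Finally, since $0\leq u_k-u_{k-1}\leq u_k$, the function $e^{-\varepsilon}u$ is a subsolution of the system for~$\tilde u$. Comparison, by induction on~$k$, and symmetry give~(iv).
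\end{proof}

We begin with the upper bound in~\eqref{quant}. Extend the arrival process to all of~$\R$. Given a time window of length~$h$, let~$X_t$ be the number of customers who are present at~$t$ but are not present throughout the window. Let $R_k(h)$ be the probability that $X_t\leq k$ for some~$t$ in the window.

\begin{lemma}
\label{l_window}
For all $h>0$ we have $R(h)\leq C(1+h)u(h)$.
\end{lemma}

\begin{proof}
Cut a window of length~$2s$ in half. The number of customers present throughout a given half, but not throughout the whole window, is Poisson with mean $m(2s)-m(s)$. So the probability that $X\leq k$ somewhere in that half is $Q_k(s)$, where $Q(s)=P_{s,2s}R(s)$. These two events are decreasing in the Poisson process of customers, hence positively correlated by the Harris inequality \cite[Theorem~20.4]{LasPen18}. Therefore
\[
 R(2s)\leq 2Q(s)-Q(s)^2\leq\frac{2Q(s)}{1+Q(s)/2}.
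\]
We claim that $Q(s)\leq Ks\,u(2s)$ for $s\geq1/2$, with $K=6e^2$. This is true for $s\in[1/2,1]$, because $u_0(2)\geq e^{-2}/3$. If it is true for~$s$, then $R(2s)\leq2Ks\,\Phi_{2s}u(2s)$ since $K\geq4$, and Lemma~\ref{l_basic}(ii) gives $Q(2s)\leq2Ks\,u(4s)$. The claim follows, and so $R(h)\leq2Q(h/2)\leq Khu(h)$ for $h\geq1$. For $h<1$, use $R_k(h)\leq1\leq2e\,u_k(h)$, $k\geq0$.
\end{proof}

To follow a moving curve we will have to use short windows. The next lemma says that little is lost in doing so, provided that the profile is steep enough.

\begin{lemma}
\label{l_steep}
Let $0<h\leq b$ and $v=P_{h,b}u(h)$. Suppose that, for some integers $k\geq0$, $d\geq1$ and some $\delta,\beta>0$,
\[
 v_{k-d}\leq v_k/2,\qquad m(s)-m(s/2)\geq\delta d^2(s/h)^\beta\quad\text{for }s\in[h,b].
\]
Then $v_k\leq C_{\delta,\beta}\,u_k(b)$.
\end{lemma}

\begin{proof}
Put $v(s)=P_{s,b}u(s)$, so that $v'(s)=-P_{s,b}(u(s)^2)$. By Lemma~\ref{l_basic}(i), we always have $-sv_k'(s)/v_k(s)\leq1$.

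Suppose that $\mu:=m(s)-m(s/2)\geq16$. Let~$\pi$ be the Poisson$(\mu)$ mass function and $r=\lfloor\sqrt\mu\rfloor$. For $n\geq\mu/2$,
\[
 \frac{\pi(n)^2}{\pi(n-r)\pi(n+r)}\leq\Big(1+\frac r{n-r}\Big)^r\leq e^4 .
\]
Let $g=\frac s2u(\frac s2)\leq1$ and $G=P_{s/2,s}g$, so that $G\leq su(s)\leq2G$. Split the sum $G_j=\sum_n\pi(n)g_{j-n}$ at $n=\mu/2$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
 G_j^2\leq2G_j\sum_{n<\mu/2}\pi(n)+2G_{j-r}\sum_{n\geq\mu/2}\frac{\pi(n)^2}{\pi(n-r)}
 \leq\frac8\mu G_j+2e^4G_{j-r}.
\]
Hence $su_j(s)^2\leq C(u_j(s)/\mu+u_{j-r}(s))$. We apply $P_{s,b}$ to this inequality. By log-concavity and Lemma~\ref{l_basic}(ii),
\[
 v_{k-r}(s)\leq v_{k-r}(h)\leq2^{-\lfloor r/d\rfloor}v_k(h)\leq2^{-\lfloor r/d\rfloor}\frac sh\,v_k(s).
\]
So, whenever $\delta(s/h)^\beta\geq16$,
\[
 -\frac{sv_k'(s)}{v_k(s)}\leq C\Big(\delta^{-1}(s/h)^{-\beta}+\frac sh\,2^{-\sqrt\delta(s/h)^{\beta/2}}\Big).
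\]
Integrating against $ds/s$ bounds $\ln(v_k(h)/v_k(b))$ in terms of~$\delta$ and~$\beta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t_test}.]
Write $F(t)=u_{\lfloor f(t)\rfloor}(t)$. A \emph{scale} is a number $h\in\{\frac14,\frac24,\ldots\}$ with $h\leq a/4$. For a scale~$h$ put
\begin{gather*}
 b=a+h,\qquad \Delta=m(a+2h)-m(a-h),\\
 \kappa=\max_{t\in[a,b]}\big(\lfloor f(t)\rfloor+\lfloor m(b)-m(t)\rfloor\big),\qquad y=u_\kappa(b),
\end{gather*}
and let~$E$ be the event that $Y_t\leq f(t)$ for some $t\in[a,b]$. We first show that
\begin{equation}
\label{block}
 \IP[E]\leq Ch\,v_\kappa,\qquad\text{where }v=P_{h,b}u(h).
\end{equation}
Let~$Z_t$ count the customers who arrive before time~$0$ and leave in $(t,b]$. The process~$Z$ is independent of~$Y$, and~$Z_t$ is Poisson with mean $m(b)-m(t)$. In the window $[a,b]$ we have $Y_t+Z_t=X_t+J$, where~$J$ counts the customers who arrive in $[0,a]$ and are present at~$b$. The variable~$J$ is independent of~$X$ and has the law of $N(h,b)$. A Poisson variable is at most its mean with probability bounded away from zero. Applying this to~$Z$ at the first $t\in[a,b]$ with $Y_t\leq f(t)$, we obtain $c\IP[E]\leq\IP[\min X+J\leq\kappa]$. Now~\eqref{block} follows from Lemma~\ref{l_window}.

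Call a scale \emph{good} if $F\geq y/16$ throughout one of the two adjacent intervals $[a-h,a]$ and $[b,b+h]$. If $\Delta<1$, then $\kappa=\lfloor f(b)\rfloor$, and on $[b,b+h]$ we have $F(t)\geq u_\kappa(t)\geq y/(2e)$ by Lemma~\ref{l_basic}(ii). So such a scale is good; in particular, $1/4$ is good. From now on~$h$ is the largest good scale, and we claim that
\begin{equation}
\label{claim}
 v_\kappa\leq Cy .
\end{equation}
If $h':=h+\frac14>a/4$, then $h\geq a/8$, and~\eqref{claim} follows from Lemma~\ref{l_basic}(ii).

Otherwise~$h'$ is a scale which is not good; we mark its quantities with primes. Then $\Delta'\geq1$, and $F(t)<y'/16$ for some $t\in[a-h',a]$. Put $D=m(b')-m(t)\leq\Delta'$. Since $m-f$ is nondecreasing, $\kappa'\leq f(t)+D$, and so $u_{\kappa'-n}(t)<y'/16$ for all integers $n\geq D$. Let $d=\lceil4\sqrt{\Delta'}\rceil$, and let~$\pi$ be the Poisson$(D)$ mass function. For $0\leq n<D$,
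\[
 \frac{\pi(n-d)}{\pi(n)}\leq\prod_{i=0}^{d-1}\Big(1-\frac iD\Big)^+\leq e^{-d(d-1)/(2D)}\leq e^{-6}.
\]
As $b'\leq2t$, Lemma~\ref{l_basic}(ii) yields
\[
 u_{\kappa'-d}(b')\leq\sum_n\pi(n-d)u_{\kappa'-n}(t)\leq\frac{y'}{16}+2e^{-6}y'\leq\frac{u_{\kappa'}(b')}8 .
\]
Since $\kappa\leq\kappa'$, log-concavity gives $u_{\kappa-d}(b')\leq u_\kappa(b')/8$. Also $u(b)/2\leq u(b')\leq u(b)$, so $u_{\kappa-d}(b)\leq u_\kappa(b)/4$, and then $v_{\kappa-d}\leq v_\kappa/4$ by Lemma~\ref{l_basic}(iii). Finally, for $s\in[h,b]$ we have $s/2\leq a-h'$ and $s\leq a+2h'$, so concavity of~$m$ gives
\[
 m(s)-m(s/2)\geq\frac s2\cdot\frac{\Delta'}{3h'}\geq\frac{d^2}{300}\cdot\frac sh .
\]
Lemma~\ref{l_steep} now proves~\eqref{claim}. Thus $\IP[E]\leq Chy$.

Repeat the construction with~$b$ in place of~$a$, and so on. This divides $[a,\infty)$ into blocks of lengths $h_i\geq1/4$, with associated numbers~$y_i$, and the probability in~\eqref{quant} is at most $C\sum_ih_iy_i$. Fix $z>0$. Each block with $y_i>16z$ is adjacent to an interval of the same length, contained in $[a/2,\infty)$, on which $F>z$. If we triple each connected component of the union of these intervals, we cover all such blocks. Therefore
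\[
 \sum_{i:\,y_i>16z}h_i\leq3\int_{a/2}^\infty\1{F(t)>z}\,dt .
\]
Integration in~$z$ gives $\sum_ih_iy_i\leq48I(a/2)$.
\end{proof}

For the lower bound we use a weighted second moment, in which the weight is the equilibrium measure of a reversible Markov chain. For the moment suppose that~$S$ takes finitely many values, all positive integers, and let $p_i=\IP[S=i]$. A \emph{configuration} $n=(n_i)$ lists the numbers of customers with each service time. We write $|n|=\sum_in_i$ and $\nabla_ig(n)=g(n+e_i)-g(n)$.

If~$\xi$ has independent Poisson$(\nu_i)$ coordinates, the Charlier polynomials~$\chi_j$, defined by
\[
 \prod_i(1+z_i)^{n_i}e^{-\nu_iz_i}=\sum_j\chi_j(n)\prod_iz_i^{j_i}\sqrt{\nu_i^{j_i}/j_i!}\,,
\]
form an orthonormal basis for the law of~$\xi$. We write $\hat g(j)$ for the coefficients of~$g$. Two standard facts can be read off from the generating function. First, $\nabla_i\chi_j=\sqrt{j_i/\nu_i}\,\chi_{j-e_i}$. Second, suppose that~$\xi_i$ and~$\xi_i'$ count the points of a Poisson process in two sets, independently for different~$i$, and have correlation~$\rho_i$. Then, with each function expanded in its own basis,
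\begin{equation}
\label{mehler}
 \IE\,g_1(\xi)g_2(\xi')=\sum_j\hat g_1(j)\hat g_2(j)\prod_i\rho_i^{j_i}.
\end{equation}

Fix $T>0$, and put $\ell_i=i\wedge T$ and $\Lambda_T(j)=\sum_ij_i/\ell_i$. For $s\in[0,T]$, let~$\IE_s$ and $\|\cdot\|_s$ denote the expectation and the $L^2$ norm for the means $\nu_i=p_i(\ell_i-s)^+$. With $\sigma_i=1/(\ell_i-s)$, and with sums restricted to those~$i$ for which $\ell_i>s$, define
\begin{gather*}
 D_sg(n)=-\sum_i\sigma_in_i\nabla_ig(n-e_i),\qquad L_s=D_s+\sum_ip_i\nabla_i,\\
 \Gamma_sg(n)=\sum_i\sigma_in_i\big(\nabla_ig(n-e_i)\big)^2 .
\end{gather*}
So~$L_s$ generates independent $M/M/\infty$ queues. From $\IE_s[\sigma_in_ig(n)]=p_i\IE_sg(n+e_i)$ we get
\begin{equation}
\label{dirichlet}
 -\IE_s[g_1L_sg_2]=\sum_ip_i\IE_s[\nabla_ig_1\nabla_ig_2],\qquad L_s\chi_j=-\Big(\sum_i\sigma_ij_i\Big)\chi_j .
\end{equation}

\begin{lemma}
\label{l_GN}
If $0\leq g\leq1$, then $\|\Gamma_sg\|_s\leq6\|L_sg\|_s$.
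\end{lemma}

\begin{proof}
We drop the index~$s$, and abbreviate $x=\nabla_ig$, $y=\nabla_lg$, $z=\nabla_i\nabla_lg$. Expansion in the basis~$\chi_j$ shows that
\[
 B^2:=\|Lg\|^2=\sum_i\sigma_ip_i\IE x^2+\sum_{i,l}p_ip_l\IE z^2 .
\]
Let $G=\sum_ip_i(\nabla_ig)^2$. Then $\nabla_i(Gg)=Gx+g(\cdot+e_i)\nabla_iG$ and $\nabla_iG=\sum_lp_lz(2y+z)$. So~\eqref{dirichlet}, with $g_1=Gg$ and $g_2=g$, and the Cauchy--Schwarz inequality give
\[
 \|G\|^2\leq B\|G\|+\sum_{i,l}p_ip_l\IE\big(2|xyz|+z^2\big)\leq3B\|G\|+B^2 .
\]
Hence $\|G\|\leq4B$. Next, using the identity preceding~\eqref{dirichlet} twice,
\[
 \|\Gamma g\|^2=\sum_i\sigma_ip_i\IE x^4+\sum_{i,l}p_ip_l\IE\big[(x+z)^2(y+z)^2\big].
\]
Here $(x+z)(y+z)=xy+z(x+y+z)$, and $|x+y+z|=|g(\cdot+e_i+e_l)-g|\leq1$. Therefore $\|\Gamma g\|^2\leq2B^2+2\|G\|^2\leq34B^2$.
\end{proof}

The next lemma is the main step. It says that the capacity of $\{|n|\leq k\}$, for the chain~$L_0$ killed at rate~$1/T$, is at least a constant times $u_k(T)$.

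\begin{lemma}
\label{l_cap}
For every $T>0$ and $k\geq0$ there is a function $\varphi$, vanishing outside $\{|n|\leq k\}$, such that $0\leq\varphi\leq1+1/T$ and
\[
 \sum_j\frac{\hat\varphi(j)^2}{1/T+\Lambda_T(j)}=\IE_0\varphi\geq c\,u_k(T).
\]
\end{lemma}

\begin{proof}
Let $H(n)$ be the expectation of $e^{-\tau/T}$, where~$\tau$ is the hitting time of $\{|n|\leq k\}$ for the chain~$L_0$ started at~$n$. Put $\varphi=(1/T-L_0)H$. This function vanishes outside $\{|n|\leq k\}$, and on that set it equals $1/T+\sum_ip_i(1-H(n+e_i))$. We have $\hat\varphi=(1/T+\Lambda_T)\hat H$ and $\varphi H=\varphi$. This proves the equality in the lemma and shows that, with $\mathcal C=\IE_0\varphi$,
\begin{equation}
\label{energy}
 \IE_0H=T\mathcal C,\qquad\sum_j\Lambda_T(j)\hat H(j)^2\leq\mathcal C .
\end{equation}

Let $r_i=(1-s/\ell_i)^+$. Define $H_s(n)=\IE H(n')$, where the~$n_i'$ are independent, each being the sum of independent Binomial$(n_i,r_i)$ and Poisson$(p_i\ell_i(1-r_i^2))$ variables. Then $H_0=H$ and $H_T\equiv T\mathcal C$. By the obvious coupling, $H$ and~$H_s$ are nonincreasing in~$n$. Except at the finitely many points $s=\ell_i$, we have
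\begin{equation}
\label{heat}
 (\partial_s+D_s)H_s=2L_sH_s .
\end{equation}
Indeed, this is an identity for the kernel $n\mapsto n'$, and it is checked by differentiating the generating function $\prod_i(1+r_iz_i)^{n_i}\exp(p_i\ell_i(1-r_i^2)z_i)$.

If~$n$ has the law underlying~$\IE_s$, then~$n'$ has the law underlying~$\IE_0$, and the correlations are~$r_i^{3/2}$. Put $\Theta_j(s)=\prod_ir_i^{j_i}$. By~\eqref{mehler}, $\hat H_s(j)=\hat H(j)\Theta_j(s)^{3/2}$. The function~$\Theta_j$ is nonincreasing with values in $[0,1]$, and $\Theta_j\sum_i\sigma_ij_i=|\Theta_j'|\leq\Lambda_T(j)$. So~\eqref{dirichlet} and~\eqref{energy} give
\begin{equation}
\label{L2}
 \int_0^T\|L_sH_s\|_s^2\,ds\leq\sum_j\hat H(j)^2\int_0^T\Theta_j'(s)^2\,ds\leq\mathcal C .
\end{equation}

Now let $U_s(n)=u_{k-|n|}(s)$ and $\zeta_s=(1-H_s)^4$. We claim that
\begin{equation}
\label{dual}
 \frac d{ds}\IE_s[U_s\zeta_s]=\IE_s\big[U_s(\partial_s+D_s)\zeta_s-U_s^2\zeta_s\big].
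\end{equation}
All sums here are finite. The logarithmic derivative in~$s$ of the weight of~$n$ under~$\IE_s$ is $m'(s)-\sum_i\sigma_in_i$. Hence, by~\eqref{kpp}, the left side of~\eqref{dual} equals
\[
 \IE_s\big[U_s\partial_s\zeta_s-U_s^2\zeta_s\big]
 +\IE_s\Big[\Big(m'(s)u_{k-|n|-1}(s)-U_s\sum_i\sigma_in_i\Big)\zeta_s\Big],
\]
and the last term is $\IE_s[U_sD_s\zeta_s]$ by the identity preceding~\eqref{dirichlet}.

For $0\leq x\leq z$ we have $(z-x)^4-z^4\leq-4z^3x+6z^2x^2$. Since~$H_s$ is nonincreasing, we may apply this with $z=1-H_s(n)$ and $x=H_s(n-e_i)-H_s(n)$. Together with~\eqref{heat} it gives
\[
 (\partial_s+D_s)\zeta_s\leq V_s\sqrt{\zeta_s},\qquad V_s=8|L_sH_s|+6\Gamma_sH_s .
\]
So the right side of~\eqref{dual} is at most $\frac14\|V_s\|_s^2$, which is at most $484\|L_sH_s\|_s^2$ by Lemma~\ref{l_GN}. At $s=0$ the product $U_0\zeta_0$ vanishes identically, and at $s=T$ the configuration is empty. Integrating and using~\eqref{L2}, we find
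\[
 u_k(T)(1-T\mathcal C)^4\leq484\,\mathcal C .
\]
If $T\mathcal C\leq1/2$ we are done. Otherwise $\mathcal C>1/(2T)\geq u_k(T)/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t_test}.]
Fix $b>a$, and replace~$S$ by $(\lfloor S\rfloor+1)\wedge(\lfloor b\rfloor+1)$. On $[0,b]$ this can only increase~$Y$, and by Lemma~\ref{l_basic}(iv) it changes~$u$ by a factor of at most~$e$. So we may work in the setting above.

Let~$\eta_t$ be the configuration of the customers present at time~$t$. Its coordinates are independent Poisson variables with means $p_i(i\wedge t)$. For $s<t$, the correlation of the $i$th coordinates of~$\eta_s$ and~$\eta_t$ is
\[
 \rho_i=\frac{(i\wedge t-(t-s))^+}{\sqrt{(i\wedge s)(i\wedge t)}}.
\]
The numerator is at most $i\wedge s$, so
\[
 \rho_i^2\leq\Big(1-\frac{t-s}{i\wedge t}\Big)^+\leq\exp\Big(-\int_s^t\frac{dr}{i\wedge r}\Big).
\]
The last inequality is immediate for $i\leq s$ and for $i\geq t$. For $s<i<t$, write $1-\frac{t-s}i=\frac si(1-\frac{t-i}s)\leq\frac si e^{-(t-i)/i}$.

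Let~$\varphi_t$ be the function constructed in Lemma~\ref{l_cap} for $T=t$ and $k=\lfloor f(t)\rfloor$ (or zero, if $f(t)<0$), and put $W=\int_a^b\varphi_t(\eta_t)\,dt$. By~\eqref{mehler},
\begin{align*}
 \operatorname{Var}W&\leq\sum_{j\neq0}\int_a^b\!\!\int_a^b|\hat\varphi_s(j)\hat\varphi_t(j)|
 \exp\Big(-\frac12\Big|\int_s^t\Lambda_r(j)\,dr\Big|\Big)\,ds\,dt\\
 &\leq4\sum_{j\neq0}\int_a^b\frac{\hat\varphi_t(j)^2}{\Lambda_t(j)}\,dt\leq8\,\IE W .
\end{align*}
For the second inequality, change to the variable $x=\int_a^t\Lambda_r(j)\,dr$ and use that convolution with $e^{-|x|/2}$ has norm~$4$ on $L^2(\R)$. The third follows from Lemma~\ref{l_cap}, as $\Lambda_t(j)\geq1/t$ for $j\neq0$. Therefore
\begin{equation}
\label{second}
 \IP[W>0]\geq\frac{(\IE W)^2}{\IE W^2}\geq\frac{\IE W}{8+\IE W},
 \qquad \IE W\geq c\int_a^bu_{\lfloor f(t)\rfloor}(t)\,dt .
\end{equation}
If $W>0$, then $Y_t\leq f(t)$ for some $t\in[a,b]$. Returning to the original~$S$ and letting $b\to\infty$, we obtain~\eqref{quant}. Letting $a\to\infty$ gives~\eqref{test}.
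\end{proof}

Let us see how the criterion of~\cite{Pop24} is recovered. The Feynman--Kac formula for~\eqref{kpp} reads
\begin{equation}
\label{FK}
 u_k(t)=\IE\Big[\1{N(0,t)\leq k}\exp\Big(-\int_0^tu_{k-N(s,t)}(s)\,ds\Big)\Big].
\end{equation}
So $u_k(t)/\IP[Y_t\leq k]$ lies between $\exp(-\int_0^\infty u_k)$ and~$1$. For fixed~$k$, therefore, $u_k(t)$ is integrable if and only if $\IP[Y_t\leq k]$ is.

The same arguments apply to the stationary queue, that is, to a homogeneous Poisson covering of the line by intervals.

\begin{theorem}
\label{t_cover}
Suppose that $\IE S<\infty$, and let~$Y^*$ be the stationary queue. There are absolute constants $c,C$ such that, for all $k\geq0$ and $T\geq1/\lambda$,
\[
 cT\,\IE u_{k-J}(T)\leq\IP\Big[\min_{t\in[0,T]}Y_t^*\leq k\Big]\leq CT\,\IE u_{k-J}(T),
\]
where~$J$ is Poisson with mean $\lambda\IE(S-T)^+$.
\end{theorem}

Since $u_0(T)=e^{-m(T)}/(\lambda^{-1}+\int_0^Te^{-m(s)}\,ds)$, the case $k=0$ is a form of the estimate behind Shepp's covering criterion~\cite{She72}.

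\begin{proof}
On $[0,T]$ we have $Y^*=X+J$ with~$J$ independent of~$X$. By Lemma~\ref{l_window}, it remains to show that $R_k(T)\geq cTu_k(T)$. Replace~$S$ by $\lfloor S\rfloor+1$. The old~$X$ is at most the new~$X$ plus the number of customers who have become present throughout the window. That number is independent of the new~$X$ and is Poisson with mean at most~$1$. With Lemma~\ref{l_basic}(iv), this shows that the replacement costs only a constant factor. Truncating~$S$ at an integer larger than~$T$ changes neither $u(T)$ nor the law of~$X$.

The configuration of the customers counted by~$X_t$ now has means $p_i(i\wedge T)$, and correlations $(1-|t-s|/(i\wedge T))^+\leq e^{-|t-s|/(i\wedge T)}$. The computation leading to~\eqref{second}, with the single function~$\varphi$ of Lemma~\ref{l_cap}, gives $R_k(T)\geq T\IE_0\varphi/(8+T\IE_0\varphi)$. This is at least $cTu_k(T)$, because $Tu_k(T)\leq1$.
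\end{proof}

We now make the test explicit. As in~\cite{Pop24}, let $\gamma_q=1-q+q\ln q$; this function decreases from~$1$ to~$0$ on $[0,1]$. From here on, constants, including those implicit in~$\asymp$, may depend on~$\lambda$ and on the law of~$S$.

\begin{theorem}
\label{t_explicit}
The lower limits below hold almost surely, and~$f$ denotes an admissible function.
\begin{itemize}
\item[(a)] If $\IE S=\infty$, then $\liminf_{t\to\infty}Y_t/m(t)$ is the number $q\in[0,1]$ given by
\[
 \gamma_q=\min\Big\{1,\ \limsup_{t\to\infty}\frac{\ln t}{m(t)}\Big\}.
\]
\item[(b)] Let $\lambda\IP[S>t]=A/t+O(t^{-1-\varepsilon})$ with $A>1$, $\varepsilon>0$. Define~$q$ by $A\gamma_q=1$, and let $\theta=\ln q^{-1}$. If $f(t)=Aq\ln t+\theta^{-1}(\frac32\ln\ln t-x(t))$ with $x\geq1$, then $I(t_0)<\infty$ if and only if $\int^\infty x(t)e^{-x(t)}t^{-1}dt<\infty$. In particular,
\[
 \liminf_{t\to\infty}\frac{\theta(Y_t-Aq\ln t)-\frac12\ln\ln t}{\ln\ln\ln t}=-2 .
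\]
\item[(c)] Let $\lambda\IP[S>t]\sim At^{-1}(\ln t)^\alpha$ with $A,\alpha>0$. Then
\[
 \liminf_{t\to\infty}\frac{Y_t-m(t)}{(\ln t)^{1+\alpha/2}}=-\frac{\sqrt{2A}}{1+\alpha/2}.
\]
\item[(d)] Let $\IP[S>t]\asymp t^{-\alpha}$ as $t\to\infty$, with $0<\alpha<1$. If $f=m-\psi\sqrt m$ with $\psi\geq1$, then $I(t_0)<\infty$ if and only if $\int^\infty\psi(t)^{\frac{1+\alpha}{1-\alpha}}e^{-\psi(t)^2/2}t^{-1}dt<\infty$. In particular,
\[
 \liminf_{t\to\infty}\frac{Y_t-m(t)}{\sqrt{2m(t)\ln\ln t}}=-1 .
\]
\end{itemize}
\end{theorem}

Part~(a) shows that Theorem~2 of~\cite{Pop24} always reaches the critical fraction of the mean. At finer precision the first moment can mislead. In~(b) we have $\IP[Y_t\leq Aq\ln t]\asymp t^{-1}(\ln t)^{-1/2}$, so the set of times when $Y_t\leq Aq\ln t$ has infinite expected measure, and yet it is a.s.\ bounded. In~(c) the first moment suggests the strictly larger constant $\sqrt{2A/(1+\alpha)}$. The test in~(d) has the same form as the one for fractional Brownian motion of index $(1-\alpha)/2$, see~\cite{Wat70}.

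\begin{proof}
Write $w(t)=(1+t)u(t)\leq1$. The particular curves needed for the lower limits in (b)--(d) are admissible for large~$t$, as one sees by differentiating them.

(a) Let $\ell=\limsup\ln t/m(t)$, and take $f=qm$ with $q\in(0,1)$. If $\gamma_q>\ell$, then $I(0)<\infty$, since the integrand is at most $\IP[Y_t\leq qm(t)]\leq e^{-\gamma_qm(t)}$.

Conversely, suppose that $I(0)<\infty$, and let $k=\lfloor qm(t)\rfloor-1$. The ballot theorem~\cite{Tak67} says that, given $N(0,t)=k$, the probability that $N(0,s)\leq qm(s)$ for all $s\leq t$ equals $1-k/(qm(t))$. Restricting~\eqref{FK} to this event and using Stirling's formula, we get, for large~$t$,
\[
 u_{\lfloor f(t)\rfloor}(t)\geq e^{-I(0)}\frac{\IP[Y_t=k]}{qm(t)}\geq c_q\,m(t)^{-3/2}e^{-\gamma_qm(t)}.
\]
The right side is then integrable and decreasing, so it is $O(1/t)$. This forces $\gamma_q\geq\ell$. Now apply Theorem~\ref{t_test}, noting that $\liminf Y_t/m(t)\leq1$ by Fatou's lemma along with the law of large numbers for Poisson variables.

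(b) By Lemma~\ref{l_basic}(iv), we may estimate~$u$ with $m'(t)$ replaced by $A/(1+t)$. In the variable $n=\ln(1+t)$, \eqref{kpp} becomes $\partial_nw_k=A(w_{k-1}-w_k)+w_k-w_k^2$, with $w_k=\1{k\geq0}$ at $n=0$. So $w_k=\IP[M_n\leq k]$, where~$M_n$ is the minimal position at time~$n$ when particles split in two at rate~$1$ and jump by~$+1$ at rate~$A$.

We use Theorem~4.1 of~\cite{Mal16}. It concerns a supercritical branching random walk whose first generation positions~$V$ satisfy $\IE\sum e^V=1$, $\IE\sum Ve^V=0$, $\IE\sum V^2e^V<\infty$ and $\IE[(\sum e^V)\ln_+^2\sum(1+V^+)e^V]<\infty$. It states that the maximum in generation~$n$ is at least $y-\frac32\ln n$ with probability $\asymp(1+y)e^{-y}$, uniformly in $y\in[0,\sqrt n]$. Take our process at integer times, and map position~$z$ at time~$n$ to $\theta(Aqn-z)$. The two equalities hold because $A\gamma_q=1$ and $e^{-\theta}=q$. The moment conditions hold because~$V$ is bounded above and the number of children is geometric. Hence
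\[
 \IP\big[M_n\leq Aqn+\theta^{-1}(\tfrac32\ln n-y)\big]\asymp(1+y)e^{-y},\qquad0\leq y\leq\sqrt n .
\]
For negative~$y$ this probability is of order one. By Lemma~\ref{l_basic}(ii), $u_k$ changes by a bounded factor between consecutive integer values of~$n$. So $u_{\lfloor f(t)\rfloor}(t)\asymp x(t)e^{-x(t)}/t$ when $x(t)\leq(\ln t)^{1/3}$. By monotonicity in~$x$, the remaining times contribute a finite amount to both integrals. For $x=\ln\ln t+b\ln\ln\ln t$, the integral converges exactly when $b>2$.

For the last two parts we need the following bound. If $\vartheta>0$ is continuous and nonincreasing, then
\begin{equation}
\label{laplace}
 w_k(t)\leq e^{\vartheta(t)(k-m(t)+B(t))},\qquad
 B(t)=\int_0^t\Big(\frac1{(1+s)\vartheta(s)}+\frac{\vartheta(s)m'(s)}2\Big)ds .
\end{equation}
By approximation, it suffices to prove this for step functions~$\vartheta$. It holds at $t=0$. It persists while~$\vartheta$ is constant, because $u(t)\leq P_{s,t}u(s)$ and $1-e^{-\vartheta}\geq\vartheta-\vartheta^2/2$. It persists when~$\vartheta$ jumps down, because $w\leq1$.

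(c) Let $g(t)=\sqrt{2A}(\ln t)^{1+\alpha/2}/(1+\alpha/2)$ and $\varepsilon\in(0,1)$. With $\vartheta(s)=\sqrt{2/A}\,(\ln(e+s))^{-\alpha/2}$ we have $B\sim g$ and $\vartheta g\asymp\ln t$. So~\eqref{laplace} shows that the integral converges for $f=m-(1+\varepsilon)g$.

In the other direction, fix $K>4$. Suppose that $1+s'=K(1+s)$ and $w_j(s)\geq1/K$. By Lemma~\ref{l_basic}(ii), $w_{j+n}(s')\geq\frac12\IP[N(s,s')\leq n]$, and this is at least $1/K$ if~$n$ is the $(2/K)$-quantile of $N(s,s')$. As $s\to\infty$, that quantile is $\mu-(z_K+o(1))\sqrt\mu$, where $\mu=m(s')-m(s)\sim A(\ln s)^\alpha\ln K$ and~$-z_K$ is the standard normal $(2/K)$-quantile. Any~$t$ is reached by such steps from some $s\in[0,K-1)$, where $w_j(s)\geq\IP[N(0,s)\leq j]\geq1/K$ for a fixed~$j$. Summing the quantiles, we get $w_k(t)\geq1/K$ for some
\[
 k=m(t)-\Big(\frac{z_K}{\sqrt{2\ln K}}+o(1)\Big)g(t).
\]
Since $z_K\sim\sqrt{2\ln K}$ as $K\to\infty$, the integral diverges for $f=m-(1-\varepsilon)g$.

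(d) Put $\beta=1-\alpha$. As in~(b), it is enough to estimate the integrand when~$t$ is large and $1\leq\psi\leq\ln t$. Let $k=\lfloor f(t)\rfloor$, $h=\frac12t\psi^{-2/\beta}$ and $v=P_{h,t}u(h)$. Let~$G$ be the distribution function of $N(h,t)$, whose mean is of order~$t^\beta$, and let $k_0=k-\lfloor m(h)\rfloor$. The normal approximation to the Poisson law is valid in this range, and gives
\[
 \IP[Y_t\leq k]\asymp\psi^{-1}e^{-\psi^2/2},\qquad
 \omega:=\ln\frac{G(k_0)}{G(k_0-1)}\asymp\psi t^{-\beta/2}\asymp h^{-\beta/2}.
\]
By Lemma~\ref{l_basic}(ii), $(1+h)v_k\geq\IP[Y_t\leq k]\geq cG(k_0)$. Next, take $\vartheta(s)=K(1+s)^{-\beta/2}$ in~\eqref{laplace}, with a constant~$K$ so large that $\vartheta(h)\geq2\omega$. Then $\vartheta(h)B(h)$ is bounded, so $w_j(h)\leq Ce^{-2\omega(m(h)-j)}$ for $j\leq m(h)$. Log-concavity gives $G(k_0+l)\leq G(k_0)e^{\omega l}$ for all $l\in\Z$. Therefore, for integers $d\geq0$,
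\[
 (1+h)v_{k-d}=\sum_j\big(w_j(h)-w_{j-1}(h)\big)G(k-d-j)\leq Ce^{-\omega d}G(k_0).
\]
It follows that $v_k\asymp\IP[Y_t\leq k]/h$, and that $v_{k-d}\leq v_k/2$ for some $d\asymp h^{\beta/2}$. Since $m(s)-m(s/2)\asymp s^\beta$, Lemma~\ref{l_steep} applies, and
\[
 u_k(t)\asymp v_k\asymp t^{-1}\psi^{2/\beta-1}e^{-\psi^2/2}.
\]
This is the stated test. For $\psi=b\sqrt{\ln\ln t}$, the integral converges exactly when $b>\sqrt2$.
\end{proof}

\end{document}
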